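# Optimal Linear Regression When the Estimate Is a Public Good

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the linear regression game of Ioannidis and Loiseau, $n$ data sources each choose a costly precision, nobody is paid, and everybody uses the same published estimate. Free riding makes generalized least squares converge slowly or not at all, and no linear unbiased estimator repairs this. We show that a nonlinear estimator does, even when the precisions are hidden. For every design in $\mathbb R^d$ and all convex costs, we construct an unbiased estimator with a unique equilibrium, whose risk is within a factor $O(\sqrt d)$ of the best equilibrium of any estimator. The factor approaches $2\sqrt2$ when no small group of sources is essential. On well-spread designs with costs of order $\lambda^p$, the risk improves from $n^{-(p-1)/(p+1)}$ to $n^{-p/(p+1)}$, and the price of stability from $n^{1/(p+1)}$ to a constant. We also determine the optimal rate under a bound on the kurtosis of the error.

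## 1 Introduction

Many statistical models are fitted to contributed data and then released to everyone. Medical studies, official statistics and open models are examples. The contributors benefit from an accurate model, but precise data costs them effort or privacy. They receive no money, and a careless contributor cannot be denied the result.

Ioannidis and Loiseau [IL13] model this as a game. Source $i$ has a public feature vector $x_i$. She supplies a label with mean $x_i^\top\beta$ and variance $1/\lambda_i$, where she chooses the precision $\lambda_i$. She bears a cost $c_i(\lambda_i)$, plus the error of the estimate of $\beta$ that an analyst publishes.

The known results on this game are discouraging. With costs $\lambda^p$, generalized least squares (GLS) has price of stability of order $n^{1/(p+1)}$ [GILR20]. Its mean squared error at equilibrium has order $n^{-(p-1)/(p+1)}$, so for linear costs it is not even consistent [RGLM22]. A strategic version of Aitken's theorem says that, for these costs, no linear unbiased estimator does better [GILR20]. This leaves the design question open: *is the degradation inherent in the game, and if not, how well can an estimator do?*

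An analyst who could verify the precisions could simply refuse to publish unless they were right. We let her see only the labels. She knows neither $\beta$ nor the shape of the noise.

The following example shows what she can do. Let the sources estimate a common mean, with $c_i(\lambda)=\lambda$. The sample mean has equilibrium error $1$, however large $n$ is. Each source accounts for only a $1/n$ fraction of the error, and she works accordingly. Now, for even $n\ge4$, publish
$$\hat\beta=\frac1n\sum_{i=1}^n y_i+\gamma\prod_{j=1}^{n/2}(y_{2j-1}-y_{2j}).$$
This estimator is unbiased. If the labels have variances $v_i$, its mean squared error is
$$\frac1{n^2}\sum_i v_i+\gamma^2\prod_j(v_{2j-1}+v_{2j}).$$
At equal variances, *every* source accounts for half of the second term. For a suitable $\gamma$, the unique equilibrium is $v_i=\sqrt{2n}$, and the error is below $2\sqrt{2/n}$.

Our main theorem extends this to arbitrary features and costs, where there are no matching pairs to subtract. We use the space of all multi-affine polynomials in the labels that are unaffected by $\beta$. A dimension count shows that this space is very large. From its size alone we deduce that one random perturbation can hold all but $O(d)$ sources responsible for nearly half of its variance each.

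Products of many residuals have heavy tails, so we also ask how much of the gain survives with light tails. We answer this up to constant factors. For well-spread designs in fixed dimension, the equilibrium errors have the following orders.

| Estimators | Costs $\lambda^p$ | Linear costs |
|---|---|---|
| GLS, or the best linear unbiased one (known) | $n^{-(p-1)/(p+1)}$ | $1$ |
| Equivariant with kurtosis at most $K\in[24,e^n]$, Gaussian noise | $(n^{2p-1}\ln K)^{-1/(2p+2)}$ | $(n\ln K)^{-1/4}$ |
| All estimators, unknown noise law | $n^{-p/(p+1)}$ | $n^{-1/2}$ |

The last row is also the error at the social optimum, which a planner would choose if she could dictate the precisions.

### 1.1 Related Work

The closest papers are [IL13], its extension by Gast, Ioannidis, Loiseau and Roussillon [GILR20], and the asymptotic analysis for random features by Roussillon, Gast, Loiseau and Mertikopoulos [RGLM22]. All three study estimators that are linear in the labels. They allow general scalar functions of the error covariance, whereas we treat mean squared error. Chessa, Grossklags and Loiseau [CGL15] improve the equilibrium by imposing a minimum precision, which requires precision to be enforceable.

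Hidden effort has been studied when sources can be treated individually. Cai, Daskalakis and Papadimitriou [CDP15] pay each source according to her squared leave-one-out residual, and [WDRS19] consider several competing buyers. We use two ideas from [CDP15]: squared residuals put a price on variance without reference to $\beta$, and it is useful to single out estimators whose risk depends on the noise only through its variances.

Chen, Zhu and Kandasamy [CZK23] replace payments by noise that grows with a source's disagreement with her peers; see also [CCZK25, KGJ22]. We use such noise too. Their mechanisms give different sources different outputs, however, which a public good does not permit. Sources who want to pull the fit towards their own labels pose a different problem [DFP10, CPPS18, HPM+26].

**Relation to moral hazard in teams.** Holmström [Hol82] showed that collective penalties can overcome free riding. Mirrlees [Mir99] showed that rare, severe penalties can be nearly free when the tails of the noise are known. Our perturbation is a collective penalty whose expectation is the same for every $\beta$ and every noise law with the given variances. The $\sqrt n$ in our light-tailed lower bound is an instance of the familiar limit on the total influence of $n$ independent players [FLP98, AS00].

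**Relation to the Gauss–Markov theorem.** Nonlinear unbiased estimators are known to exist under independent errors, but they bring no gain when the variances are exogenous; see [Han22, PP24]. When all features are equal, our invariant polynomials are the harmonic multilinear polynomials studied in [FM19]. Our dimension count is an elementary Hilbert series bound in the spirit of [Frö85]. The step from it to individual sources follows the reasoning behind Chang's inequality [IMR14].

## 2 Regression as a Public Good: the Model

The matrix $X\in\mathbb R^{n\times d}$, with rows $x_i^\top$, is public and has rank $d$. The labels are $y=X\beta+\varepsilon$, with $\beta\in\mathbb R^d$ unknown. Throughout, the coordinates of the noise $\varepsilon$ are independent and centered, with finite variances.

**Definition 1 (Estimator and risk).** An *estimator* is a measurable, possibly randomized, map $\hat\beta:\mathbb R^n\to\mathbb R^d$. Its *risk* at precisions $\lambda\in[0,\infty)^n$ is
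$$R(\lambda)=\sup\ \mathbb E\|\hat\beta(X\beta+\varepsilon)-\beta\|^2 .$$
The supremum is over all $\beta$ and all noise laws with $\operatorname{Var}\varepsilon_i\le1/\lambda_i$, where $1/0=\infty$.

For a linear unbiased estimator, this is the trace of its covariance, as in [IL13]. Put
$$M(\lambda)=\sum_i\lambda_ix_ix_i^\top,\qquad G(\lambda)=\operatorname{tr}M(\lambda)^{-1},$$
with $G=\infty$ if $M$ is singular. Thus $G$ is the risk of GLS with known precisions. Every estimator satisfies
$$R(\lambda)\ge G(\lambda).\tag{1}$$
Indeed, under Gaussian noise with positive precisions $\lambda'\ge\lambda$ and the prior $N(0,aI)$, the Bayes risk is $\operatorname{tr}(M(\lambda')+I/a)^{-1}$. Now let $a\to\infty$ and $\lambda'\downarrow\lambda$.

**Definition 2 (Strategic source).** Source $i$ has a cost function $c_i:[0,\Lambda]\to\mathbb R$ that is convex, strictly increasing and continuously differentiable, with $c_i(0)=0$. After the analyst commits to an estimator, the source chooses $\lambda_i\in[0,\Lambda]$ to minimize $c_i(\lambda_i)+R(\lambda)$. The *social cost* is $\sum_ic_i(\lambda_i)+nR(\lambda)$.

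We write $m_i(\lambda)=\lambda c_i'(\lambda)$ for the marginal cost of a relative increase in precision. This function is continuous and strictly increasing, with $m_i(0)=0$. By convexity,
$$c_i(\lambda)\le m_i(\lambda),\qquad m_i(s\lambda)\le s\,m_i(\lambda)\quad(0\le s\le1).\tag{2}$$

The analyst knows the cost functions. In Section 3.1 she needs them only up to constant factors.

### 2.1 Incentives

**Definition 3 (Equilibrium).** An *equilibrium* is a profile $\lambda\in[0,\Lambda]^n$ with $R(\lambda)<\infty$ at which no source can lower her total cost by changing her own precision.

As in [IL13], we disregard trivial equilibria in which everybody's cost is infinite. Our estimators have the following property, taken from [CDP15].

**Definition 4 (Well-behaved estimator).** An estimator is *well-behaved* if there is a function $r:[0,\infty)^n\to[0,\infty)$ such that $\mathbb E\|\hat\beta-\beta\|^2=r(v)$ for every $\beta$ and every noise law with variances $v$.

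**Remark 1.** For a well-behaved estimator, the game is the same whatever the sources believe about $\beta$ and about the shape of the noise. Our positive results therefore do not rely on the supremum in Definition 1. Its role is to give a risk to every competing estimator.

For a price $\pi>0$, let $V_i(\pi)$ minimize $c_i(1/v)+\pi v$ over $v\ge1/\Lambda$. The derivative of this objective is $\pi-m_i(1/v)/v$, which increases strictly to $\pi$. Hence $V_i$ is well defined, continuous and nonincreasing, and $v=V_i(\pi)$ satisfies
$$m_i(1/v)\le\pi v,\quad\text{with equality unless }v=1/\Lambda.\tag{3}$$
As $\pi\to0$ we have $V_i(\pi)\to\infty$, and so $\pi V_i(\pi)\to0$.

A polynomial is *multi-affine* if it has degree at most one in each variable.

**Lemma 1.** *For a well-behaved estimator, $r$ is a multi-affine polynomial with nonnegative coefficients, and there is exactly one equilibrium. It is characterized as follows: $\lambda_i=0$ if $v_i$ does not appear in $r$, and otherwise $v_i=1/\lambda_i$ satisfies $v_i=V_i(\partial_ir(v))$.*

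*Proof.* Mixing two laws for $\varepsilon_i$ mixes both its variance and the mean squared error. So $r$ is affine in each variable, and is therefore a multi-affine polynomial. Set $v_i=T$ for $i\in S$ and $v_i=0$ otherwise. The coefficient of $\prod_{i\in S}v_i$ is $\lim_{T\to\infty}r(v)/T^{|S|}\ge0$.

Consequently $R(\lambda)=r(1/\lambda)$. A source whose variable does not appear chooses $\lambda_i=0$. Any other source makes the risk infinite by doing so.

For these other sources put $u_i=\ln v_i\in[-\ln\Lambda,\infty)$. The function $r(e^u)+\sum_ic_i(e^{-u_i})$ is an exact potential for the game. It is continuously differentiable and strictly convex, and it tends to infinity if any $u_i$ does. It thus has a unique minimizer. For a differentiable convex function on a product of intervals, coordinatewise minimality is equivalent to global minimality. So this minimizer is the only equilibrium.

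Finally, $r$ is affine in $v_i$ with slope $\partial_ir(v)$, so the best response of source $i$ is $V_i(\partial_ir(v))$. ∎

## 3 Optimal Regression as a Public Good: the Estimator

The best achievable risk turns out to be governed by one number.

**Definition 5 (Balanced risk).** For $a>0$, let $\lambda_i(a)=\max\{\lambda\le\Lambda:m_i(\lambda)\le a\}$. The *balanced risk* $\rho$ is the solution of $G(\lambda(\rho))=\rho$, and $\lambda^\circ=\lambda(\rho)$. Let $\rho_k$ be the largest value of $G$ obtained by setting at most $k$ coordinates of $\lambda^\circ$ to zero.

The solution exists and is unique, since $G(\lambda(a))$ is continuous, nonincreasing, and tends to infinity as $a\to0$.

**Theorem 1.** *For every design and all cost functions, each of the following bounds is achieved by an unbiased, well-behaved estimator at its unique equilibrium:*

1. $R\le(8+5\sqrt d)\,\rho$;
2. $R\le\sqrt2\,\big(\rho_k+(1+3\delta)\rho\big)$, *for any given $\delta\in(0,1/8]$, where $k=2d\,\delta^{-2}\ln(1/\delta)$.*

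**Theorem 2.**

1. *At every equilibrium of every estimator, $m_i(\lambda_i)\le R$ for all $i$, and $R\ge\rho$.*
2. *Let $d=1$, $x_i=1$, $c_i(\lambda)=\lambda$ and $\Lambda=1$. Every well-behaved estimator has equilibrium risk at least $(2\sqrt2-o(1))\rho$ as $n\to\infty$.*

So our estimator competes with all estimators, including biased and randomized ones, within a factor that does not depend on $n$ or on the costs. The corresponding factor for GLS can be as large as order $\sqrt n$. If deleting $k$ sources hardly matters, so that $\rho_k\approx\rho$, our bound is about $2\sqrt2\rho$. That constant cannot be improved for well-behaved estimators.

By (2) and Theorem 2, the social cost of any equilibrium lies between $nR$ and $2nR$. The guarantees therefore extend to social cost, with a further factor of two.

To state rates, fix $d$, $\Lambda$ and $p,A\ge1$. Call an instance *regular* if
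$$c_i(\lambda)=a_i\lambda^p,\qquad 1/A\le a_i\le A,\qquad\|x_i\|\le1,\qquad X^\top X\succeq(n/A)I.$$
For regular instances, $n$ is taken sufficiently large, and implied constants depend only on $d,\Lambda,p,A$.

**Corollary 1.** *On regular instances, the optimal equilibrium risk is $\Theta(n^{-p/(p+1)})$. The social cost under the estimator of Theorem 1(1) is within a constant factor of its minimum over all estimators and all profiles, whether or not they are equilibria.*

*Proof.* For small $a$ we have $G(\lambda(a))=\Theta(1/(na^{1/p}))$, so $\rho=\Theta(n^{-p/(p+1)})$. Theorems 1 and 2 give the first claim, and a social cost of $O(n^{1/(p+1)})$.

For any profile with average precision $\bar\lambda$, we have $R\ge G\ge1/\operatorname{tr}M\ge1/(n\bar\lambda)$. Its social cost is thus at least $n\bar\lambda^p/A+1/\bar\lambda=\Omega(n^{1/(p+1)})$. ∎

Our estimator is weighted least squares plus noise. The variance of that noise is a function of the following kind, in which $w$ is the vector of variances that the analyst expects.

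**Definition 6 (Audit).** An *audit* is a family of functions $H_w:\mathbb R^n\to[0,\infty)$, indexed by $w\in(0,\infty)^n$, such that:

- $H_w(y+Xb)=H_w(y)$ for all $y$ and $b$;
- for noise with variances $v$, we have $\mathbb EH_w(\varepsilon)=h_w(v)$, where $h_w$ is multi-affine with nonnegative coefficients and $h_w(w)=1$;
- the *sensitivities* $s_i(w)=w_i\,\partial h_w(v)/\partial v_i\big|_{v=w}$ are continuous in $w$.

The normalized residual sum of squares is an audit, but its sensitivities add up to one. The next lemma is the heart of the construction.

**Lemma 2.** *For every design and every $\delta\in(0,1/2)$ there is an audit such that, for every $w$, all but at most $2d\,\delta^{-2}\ln(1/\delta)$ sources have $s_i(w)\ge1/2-\delta$.*

*Proof.* Let $\theta=(1-\delta)/2$ and $t=\theta/(1-\theta)$. Then $1-t=2\delta/(1+\delta)\ge\delta$.

Fix $w$, and write $z_i=y_i/\sqrt{w_i}$ and $z^S=\prod_{i\in S}z_i$. Give the multi-affine polynomials the inner product in which the monomials $z^S$ are orthonormal. Let $\mathcal P_j$ be the span of those with $|S|=j$. Let $\mathcal U_j\subseteq\mathcal P_j$ consist of the polynomials invariant under all shifts $y\mapsto y+Xb$. As a space of functions of $y$, it does not depend on $w$. It is the common kernel, in $\mathcal P_j$, of the operators
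$$D_l=\sum_i\frac{x_{il}}{\sqrt{w_i}}\frac{\partial}{\partial z_i},\qquad l=1,\dots,d.$$

*Counting invariants.* The adjoint of $\partial/\partial z_i$ sends $z^S$ to $z^{S\cup\{i\}}$ if $i\notin S$, and to zero otherwise. These adjoints commute, so $D_1^*,\dots,D_d^*$ commute.

The orthogonal complement of a common kernel is the sum of the ranges of the adjoints. Hence
$$\mathcal P_j=\mathcal U_j+\sum_lD_l^*\mathcal P_{j-1}.$$
By induction on $j$, the space $\mathcal P_j$ is spanned by the images of $\mathcal U_{j-a}$ under the monomials of degree $a$ in $D_1^*,\dots,D_d^*$, for $0\le a\le j$. By commutativity there are $\binom{a+d-1}{a}$ such monomials. Therefore
$$\binom nj\le\sum_{a=0}^j\binom{a+d-1}{a}\dim\mathcal U_{j-a}.$$
Multiply by $t^j$ and sum over $j$. With $Z=\sum_jt^j\dim\mathcal U_j$, this gives
$$(1+t)^n\le(1-t)^{-d}Z\le\delta^{-d}Z.\tag{4}$$

*The audit.* Take an orthonormal basis $\mathcal B_j$ of each $\mathcal U_j$, and define
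$$H_w(y)=\frac1Z\sum_{j=0}^nt^j\sum_{P\in\mathcal B_j}P(y)^2 .$$
This function is nonnegative and invariant. Let $\kappa_S=\sum_{P\in\mathcal B_{|S|}}\langle P,z^S\rangle^2$, the squared length of the projection of $z^S$ on $\mathcal U_{|S|}$. Then $\kappa_S\le1$, and $\kappa_S$ is continuous in $w$. Also $\sum_{|S|=j}\kappa_S=\dim\mathcal U_j$, so $\mu(S)=t^{|S|}\kappa_S/Z$ is a probability distribution on subsets of $[n]$.

Distinct multi-affine monomials in independent centered variables are orthogonal. It follows that
$$h_w(v)=\sum_S\mu(S)\prod_{i\in S}\frac{v_i}{w_i},\qquad s_i(w)=\Pr_{S\sim\mu}[i\in S].$$
Thus $H$ is an audit.

*The sensitivities.* Let $\nu(S)=t^{|S|}/(1+t)^n$. Under $\nu$, each source belongs to $S$ independently with probability $\theta$. By (4) and $\kappa_S\le1$, we have $\mu\le\delta^{-d}\nu$.

Let $E=\{i:s_i(w)<1/2-\delta\}$ and $Y=\theta|E|-|S\cap E|$. Then $\mathbb E_\mu Y\ge\delta|E|/2$. Jensen's inequality and Hoeffding's lemma give
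$$e^{\delta^2|E|}\le\mathbb E_\mu e^{2\delta Y}\le\delta^{-d}\,\mathbb E_\nu e^{2\delta Y}\le\delta^{-d}e^{\delta^2|E|/2}.$$
Hence $|E|\le2d\,\delta^{-2}\ln(1/\delta)$. ∎

Next we choose $w$ so that the sources supply exactly the variances the analyst expects.

**Lemma 3.** *Given an audit and $B,\eta>0$, there is an unbiased, well-behaved estimator whose equilibrium $\lambda$ is positive and has risk at most $G(\lambda)+B+\eta$. Moreover, every source with $\lambda_i<\Lambda$ satisfies*
$$m_i(\lambda_i)\ge g_i+B\,s_i(1/\lambda),\qquad\text{where }g_i=\lambda_i\|M(\lambda)^{-1}x_i\|^2.\tag{5}$$

*Proof.* Let $L_w$ be the weighted least squares matrix, with columns $\ell_i(w)=M(1/w)^{-1}x_i/w_i$. It satisfies $L_wX=I$. Let $Q$ be the orthogonal projection onto the orthogonal complement of the column space of $X$. Let $\xi$ be a fixed unit vector in $\mathbb R^d$ times an independent uniform sign. For a small $\gamma>0$, consider
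$$\hat\beta=L_wy+\xi\sqrt{B\,H_w(y)+\gamma\|Qy\|^2}.\tag{6}$$
This estimator is unbiased and well-behaved, with
$$r_w(v)=\sum_i\|\ell_i(w)\|^2v_i+B\,h_w(v)+\gamma\sum_iQ_{ii}v_i .$$
At $v=w$, the slope in $v_i$ is
$$\pi_i(w)=\|\ell_i(w)\|^2+B\,s_i(w)/w_i+\gamma Q_{ii},$$
which is continuous in $w$.

This slope has a positive lower bound $\pi_i^0$ that does not depend on $w$. If $Q_{ii}>0$, take $\pi_i^0=\gamma Q_{ii}$. If $Q_{ii}=0$, the $i$th standard basis vector equals $Xb$ for some $b\ne0$. Then $\ell_i(w)=L_wXb=b$, and we take $\pi_i^0=\|b\|^2$.

The continuous map $w\mapsto(V_i(\pi_i(w)))_i$ therefore sends the box $\prod_i[1/\Lambda,V_i(\pi_i^0)]$ into itself. By Brouwer's theorem it has a fixed point $w$, which we use in (6). By Lemma 1 the equilibrium is $\lambda=1/w$.

Since $\|\ell_i(w)\|^2w_i=g_i$, inequality (5) follows from (3). Since $\sum_ig_i=G(\lambda)$, the risk is $G(\lambda)+B+\gamma\sum_iQ_{ii}w_i$. Each nonzero term $\gamma Q_{ii}w_i$ is at most $\gamma Q_{ii}V_i(\gamma Q_{ii})$, which tends to zero with $\gamma$. So their sum is at most $\eta$ if $\gamma$ is small enough. ∎

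**Proof of Theorem 1.** For part 1, use the audit of Lemma 2 with $\delta=1/3$, and apply Lemma 3 with $B=6\rho$ and $\eta=\rho$. All but at most $18d\ln3\le20d$ sources have sensitivity at least $1/6$. By (5), each of them has $\lambda_i=\Lambda$ or $m_i(\lambda_i)\ge\rho$. In both cases $\lambda_i\ge\lambda_i^\circ$.

So at most $20d$ sources have $\lambda_i<\lambda_i^\circ$. For such a source, (5) gives $g_i\le m_i(\lambda_i)$, and hence
$$\frac{\lambda_i^\circ}{\lambda_i}\,g_i\le\lambda_i^\circ c_i'(\lambda_i)\le m_i(\lambda_i^\circ)\le\rho.$$
For every other source, $(\lambda_i^\circ/\lambda_i)g_i\le g_i$.

Write $M=M(\lambda)$ and $M_\circ=M(\lambda^\circ)$. By Cauchy–Schwarz for the trace inner product,
$$G(\lambda)^2\le\operatorname{tr}(M_\circ^{-1})\operatorname{tr}(M^{-1}M_\circ M^{-1})=\rho\sum_i\frac{\lambda_i^\circ}{\lambda_i}g_i\le\rho\big(G(\lambda)+20d\rho\big).$$
Thus $G(\lambda)\le(1+\sqrt{20d})\rho$. Adding $B+\eta=7\rho$ proves part 1.

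For part 2, use the given $\delta$ and $B=\sqrt2\rho/(1-2\delta)$. All but at most $k$ sources have $\lambda_i=\Lambda$ or $m_i(\lambda_i)\ge\rho/\sqrt2$. By (2), $m_i(\lambda_i^\circ/\sqrt2)\le\rho/\sqrt2$, so these sources have $\lambda_i\ge\lambda_i^\circ/\sqrt2$. Therefore $G(\lambda)\le\sqrt2\rho_k$. Since $1/(1-2\delta)<1+3\delta$ for $0<\delta\le1/8$, a small enough $\eta$ completes the proof. ∎

**Proof of Theorem 2.** For part 1, fix a source with $\lambda_i>0$ and a number $s\in(0,1)$. Take any centered law with variance at most $1/(s\lambda_i)$. Mix it, with weight $s$, with a point mass at zero. The mixture has variance at most $1/\lambda_i$. The loss is nonnegative, so its expectation under the mixture is at least $s$ times its expectation under the original law. Hence
$$R(s\lambda_i,\lambda_{-i})\le R(\lambda)/s .$$

At an equilibrium with risk $R$, it follows that $c_i(\lambda_i)-c_i(s\lambda_i)\le(1/s-1)R$. Dividing by $1-s$ and letting $s\to1$ gives $m_i(\lambda_i)\le R$. This also holds when $\lambda_i=0$. So $\lambda\le\lambda(R)$, and (1) gives $R\ge G(\lambda(R))$. This forces $R\ge\rho$.

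For part 2, note that $\rho=n^{-1/2}$. Let $N=\lfloor n/2\rfloor\ge1$. We first show that $r$ has total degree at most $N$.

For $T\ge2$, let $q\le1/2$ solve $q(1-q)T^2=1$, so that $q\ge T^{-2}$. Consider independent labels in $\{0,T\}$ under two models. In the first, each equals $T$ with probability $q$. In the second, each equals $0$ with probability $q$. Both models have unit variances and a mean in $[0,T]$.

Every $y\in\{0,T\}^n$ has probability at least $2^{-n}T^{-2N}$ in one of the two models. If $\beta'$ is the mean in that model, then $\mathbb E(\hat\beta(y)-\beta')^2\le2^nT^{2N}r(\mathbf 1)$, where the expectation is over the estimator's own randomness. Thus
$$\mathbb E(\hat\beta(y)-T/2)^2\le2^{n+1}T^{2N}r(\mathbf 1)+T^2/2 .$$
Averaging over uniform $y$ gives $r((T^2/4)\mathbf 1)=O(T^{2N})$ as $T\to\infty$, with the estimator fixed. The coefficients of $r$ are nonnegative, so its degree is at most $N$.

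Now let $\lambda=1/v$ be the equilibrium, omitting the variables that do not appear in $r$. Put $\Sigma=\sum_i\lambda_i$ and $\tau=n^{-1/2}$. By concavity in $j$,
$$1-(1-\tau)^j\ge\frac jN\big(1-(1-\tau)^N\big)\qquad(0\le j\le N).$$
Apply this to each monomial of $r$, and then use (3):
$$r(v)-r((1-\tau)v)\ge\frac{1-(1-\tau)^N}{N}\sum_iv_i\,\partial_ir(v)\ge(1-o(1))\frac{2\Sigma}{n}.$$
By (1), $r((1-\tau)v)\ge(1-\tau)/\Sigma$. Hence
$$r(v)\ge(1-o(1))\Big(\frac1\Sigma+\frac{2\Sigma}n\Big)\ge(1-o(1))\,2\sqrt{2/n}.\qquad∎$$

### 3.1 Light Tails and Fast Computation

The estimator of Theorem 1 may involve exponentially many polynomials, and it is tuned by a fixed point. It also makes rare, very large errors. On regular instances we can avoid the first two drawbacks, and we can determine what it costs to avoid the third.

To show that the cost is not due to ignorance of the noise law, we consider the *Gaussian game*. Here $\varepsilon_i\sim N(0,1/\lambda_i)$ is common knowledge, and $R$ is the mean squared error under this law. The choice $\lambda_i=0$ gives infinite risk unless the estimator ignores $y_i$.

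An estimator is *equivariant* if $\hat\beta(y+Xb)$ has the law of $\hat\beta(y)+b$, so that its error does not depend on $\beta$. All the estimators constructed above are equivariant, as are all linear unbiased ones. The *kurtosis* of such an estimator at an equilibrium is $\mathbb E\|\hat\beta-\beta\|^4/R^2$.

**Theorem 3.** *Consider the Gaussian game on a regular instance, and let $24\le K\le e^n$. The optimal risk over equivariant estimators and their equilibria with kurtosis at most $K$ is*
$$\Theta\Big((n^{2p-1}\ln K)^{-1/(2p+2)}\Big).$$
*The upper bound is attained by an unbiased, well-behaved estimator that does not depend on the individual coefficients $a_i$. It is constructed and evaluated with $O(n)$ real operations.*

In particular, with linear costs, kurtosis $24$ already restores consistency, at the rate $n^{-1/4}$. The rate $n^{-1/2}$ requires kurtosis $e^{\Omega(n)}$.

*Proof of the lower bound.* We first record a consequence of regularity. Suppose that $R\ge G(\lambda)$ and $\sum_im_i(\lambda_i)\le\sigma R$. The average precision then satisfies $\bar\lambda^p\le A\sigma R/n$ and $R\ge1/(n\bar\lambda)$. So
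$$R^{p+1}\ge\frac{n^{1-p}}{A\sigma}.\tag{7}$$
(For GLS and for linear unbiased estimators, the risk is homogeneous of degree one in $v$. One may then take $\sigma=1$, which recovers the known rate.)

An equivariant estimator has constant risk in $\beta$, so the proof of (1) gives $R\ge G(\lambda)$ in the Gaussian game too. It remains to bound $\sigma$.

Omit the sources with $\lambda_i=0$. Let $z_i=\sqrt{\lambda_i}\,\varepsilon_i$ and $\mathcal L=\|\hat\beta-\beta\|^2$. The Gaussian likelihood ratio is differentiable in $L^2$ with respect to $\ln v_i$, with derivative $(z_i^2-1)/2$. Since $\mathcal L\in L^2$, we get
$$\frac{\partial R}{\partial\ln v_i}=\mathbb E\big[\mathcal L\,(z_i^2-1)/2\big].$$
Source $i$ does not gain by slightly raising her variance, so this derivative is at least $m_i(\lambda_i)$. We may therefore take
$$\sigma=\mathbb E[\mathcal LW]/R,\qquad W=\tfrac12\sum_i(z_i^2-1).$$

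For $0<s\le1/4$ we have $\mathbb Ee^{s(z_i^2-1)}=e^{-s}(1-2s)^{-1/2}\le e^{2s^2}$. Apply Jensen's inequality under the density $\mathcal L/R$, and then Cauchy–Schwarz:
$$e^{s\sigma}\le\mathbb E[\mathcal Le^{sW}]/R\le\sqrt K\,\big(\mathbb Ee^{2sW}\big)^{1/2}\le\sqrt K\,e^{ns^2}.$$
With $s=\frac14\sqrt{(\ln K)/n}$ this gives $\sigma\le3\sqrt{n\ln K}$. Substituting in (7) proves the bound. ∎

*Proof of the upper bound.* Let $b=\lceil4Ad\rceil$, and split the sources into blocks of size between $b$ and $2b$. For a block $I$, let $Q_I$ be the orthogonal projection of $\mathbb R^I$ onto the orthogonal complement of the column space of $X_I$. Let $f_I\in[1,2b]$ be its rank. For $i\in I$ put $q_i=(Q_I)_{ii}/f_I$, so that $\sum_{i\in I}q_i=1$.

Let $J$ be the set of sources with $(Q_I)_{ii}\ge1/2$. They have $q_i\ge1/(4b)$. Since $\sum_{i\in I}(1-(Q_I)_{ii})\le d$, each block has at most $2d$ sources outside $J$. So every block meets $J$, and at most $n/(2A)$ sources lie outside $J$. Hence the smallest eigenvalue of $X_J^\top X_J$ is at least $n/(2A)$. Let $L$ be ordinary least squares on $J$. Its columns satisfy $\|\ell_i\|\le2A/n$, and vanish outside $J$.

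We will choose $\alpha\le1/2$ with $\alpha=\Omega(n^{-1/2})$. Put
$$w=(n/\alpha)^{1/(p+1)},\qquad\psi=w/n=(\alpha n^p)^{-1/(p+1)},\qquad T_I=\frac{\|Q_Iy_I\|^2}{f_Iw},$$
and publish
$$\hat\beta=Ly+\xi\sqrt{\psi H},\qquad H=\prod_I(1-\alpha+\alpha T_I).$$
This estimator is unbiased, equivariant and well-behaved, and it takes $O(n)$ operations. It ignores exactly the labels with $q_i=0$, which we omit from now on. By Lemma 1 it has a unique equilibrium.

*The risk.* At the equilibrium, write
$$\omega_i=v_i/w,\qquad t_I=\mathbb ET_I=\sum_{i\in I}q_i\omega_i,\qquad F_I=1-\alpha+\alpha t_I,\qquad F=\prod_IF_I .$$
Then $r(v)=\sum_i\|\ell_i\|^2v_i+\psi F$, and $\partial_ir=\|\ell_i\|^2+(\alpha/n)Fq_i/F_I$ for $i\in I$. Since $w^{p+1}=n/\alpha$, the equilibrium condition reads
$$\omega_i=\max\Big\{\frac1{\Lambda w},\ \Big(\frac{pa_i}{\zeta_i+Fq_i/F_I}\Big)^{1/(p+1)}\Big\},\qquad\zeta_i=\frac n\alpha\|\ell_i\|^2\le\frac{4A^2}{\alpha n}.\tag{8}$$
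Let $C=2pA(4b)^{p+1}$. For large $n$ we have $\Lambda w\ge2$ and $\zeta_i\le1/C$. We consider two kinds of block.

(a) If $t_I>1$, then $F_I\le t_I$. Summing (8) with weights $q_i$ gives
$$t_I\le\tfrac12+2b\,(pAt_I/F)^{1/(p+1)}.$$
Since $1/2<t_I/2$, this yields $t_I^p\le C/F$.

(b) If $t_I\le1$, then $F_I\ge t_I$. Choose $i\in I\cap J$, so that $\omega_i\le4bt_I$. By (8),
$$1/A\le(4bt_I)^{p+1}(\zeta_i+F/t_I)\le(4b)^{p+1}(\zeta_i+F).$$
Thus $\zeta_i+F\ge2/C$, and so $F\ge1/C$.

If $F>1$, some block is of kind (a), so $F\le C$. If $F\le1$, some block is of kind (b), so $F\ge1/C$. In either case $1/C\le F\le C$. By (a), every block then has $t_I\le C^2$. Hence $v_i\le4bC^2w$ for $i\in J$, and
$$R\le n\,(2A/n)^2\cdot4bC^2w+C\psi=O(\psi).$$

*The kurtosis.* A nonnegative quadratic form in centered Gaussians has variance at most twice its squared mean. The blocks are independent and $F_I\ge1/2$, so
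$$\frac{\mathbb EH^2}{F^2}\le\prod_I\Big(1+\frac{2\alpha^2t_I^2}{F_I^2}\Big)\le e^{8C^4\alpha^2n}.$$
Choose $\alpha=\sqrt{(\ln K)/n}\,/(5C^2)$, which makes this at most $K^{1/3}$. Then
$$\mathbb E\|\hat\beta-\beta\|^4\le8\big(\mathbb E\|L\varepsilon\|^4+\psi^2\,\mathbb EH^2\big)\le8\max\{3,K^{1/3}\}R^2\le KR^2,$$
where the last step uses $K\ge24$. With this $\alpha$, the quantity $\psi$ has the order claimed. ∎

### 3.2 Discussion and Extensions

**Announced precisions.** Suppose that each source also sends an unverifiable message before the labels are drawn, such as a claimed precision. Theorem 2(1) still holds, because the deviation in its proof can leave the message unchanged. So such announcements cannot push the risk below $\rho$.

**Altered labels.** Suppose that a source with $x_i\ne0$ pays for an observation of precision $\lambda_i$ and then reports an arbitrary function $\tilde y_i$ of it. The mean squared error of (6) is a sum of expected squares of homogeneous multi-affine polynomials in the errors. Two distinct monomials of equal degree differ in at least two variables, so they remain orthogonal when one source is biased. The mean squared error is therefore still $r_w(v)$, with $v_i$ replaced by $\mathbb E(\tilde y_i-x_i^\top\beta)^2$. By (1) in dimension one, the worst case of this quantity is at least $1/\lambda_i$. Hence no source gains by altering or fabricating her label. This argument does use the supremum over $\beta$.

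**Prediction error.** Any loss $(\hat\beta-\beta)^\top\Gamma(\hat\beta-\beta)$ with $\Gamma\succ0$ reduces to ours by a linear change of parameters. This covers mean squared prediction error under a test distribution with nonsingular second moment.

**What remains open.** We do not know whether a formula as simple as $\rho$ describes the optimal risk within an absolute constant when a few sources are essential. There our bounds leave a factor $O(\sqrt d)$. We also do not know whether the guarantees of Theorem 1 can be attained in polynomial time on arbitrary instances. Finally, our estimators require the analyst to commit to adding noise that she would prefer to omit once the labels have arrived.
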